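# Globally Smooth Backstepping Kernels for $n+m$ Hyperbolic Systems with Analytic Parameters, and Their Computation at a Cost Independent of $n$ and $m$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n+m$ linear hyperbolic systems, and their continua, in which all $m$ leftward channels are actuated. For $m\ge2$, the standard backstepping kernels are in general discontinuous and involve division by differences of speeds. We show that both features can be avoided. Suppose that the parameters are analytic in space, that the speeds are bounded and bounded away from zero, and that the coupling from rightward to leftward channels is Hilbert–Schmidt. Then, for every $s>1$, there is a kernel of Gevrey order $s$ on the whole triangle, with bounds independent of $n$ and $m$. The speeds may cluster, coincide, or cross. If the parameters are also analytic in the ensemble variables, an exact kernel is approximated to accuracy $\varepsilon$ by one polynomial in four variables. This polynomial is computed with $\mathrm{polylog}(1/\varepsilon)$ real arithmetic operations and function evaluations, uniformly over all $n,m\in\{1,2,\ldots,\infty\}$. Any decay rate is thus achieved at a design cost polynomial in that rate, with no requirement that $n$ or $m$ be large. An explicit example shows that our kernel equations need not have an analytic solution.

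## 1. Introduction

Backstepping yields stabilizing boundary feedback laws for hyperbolic systems with $n$ rightward and $m$ leftward channels [1–4], and for continua of such systems [5–7]. The gains are obtained from kernel PDEs whose number grows with $n$ and $m$. For $m=1$, Humaloja and Bekiaris-Liberis [8, 9] proposed replacing these PDEs by a continuum version and solving it with the power series method of [10]. The cost of this procedure does not grow with $n$, and the resulting law is stabilizing when $n$ is sufficiently large. Here we ask whether a single series, with a size-independent cost, can serve general $n+m$ systems.

The available kernels present three obstacles. First, for $m\ge2$ they jump across characteristic curves [2, 3]. The domain therefore has to be split, and the number of pieces grows with $m$ [6, 10]. Second, their boundary values contain couplings divided by differences of speeds. For this reason, the $\infty+\infty$ design of [7], which needs little smoothness of the parameters, assumes ordered speeds and square integrability of these quotients. This excludes even a nonzero constant coupling between the leftward channels. Third, a continuum kernel differs from the $n+m$ kernels by an error that no refinement of the series removes [9, Sect. 6].

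We remove all three obstacles for analytic parameters. Under Assumption 1 (analyticity in space, nondegenerate speeds, and one Hilbert–Schmidt bound), Theorem 1 provides kernels that are smooth on the entire triangle, uniformly in $n$ and $m$. Polynomials of degree $N$ approximate them with error $C\exp(-N^{1/s}/C)$, for any prescribed $s>1$. Under Assumption 2 (analyticity in the ensemble variables too), Theorem 2 computes these kernels at a cost polylogarithmic in the accuracy and independent of $n$ and $m$. The approximated object is an exact kernel of the given system, so no continuum error remains.

The design leaves a full coupling matrix in the target system and reads it off the diagonal values of the kernel. This device is due to Auriol and Di Meglio [4] (see also [11]), who take the matrix to be triangular, so that the kernel equations form a cascade of linear problems. With a full matrix the equations are quadratic, and their power series solution can blow up. We prevent blow-up by steering the solution from outside the triangle so that it stays close to a symmetric kernel. Symmetric kernels generate skew-symmetric couplings, as is familiar from the dressing method [12], and these drop out of the energy balance.

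Section 2 introduces the kernel equations, and Section 3 contains the two theorems. Section 4 gives an explicit solution that rules out analyticity, Section 5 treats closed-loop stability, and Section 6 concludes. The kernels are constructed in the appendices.

## 2. Large-Scale and Continuum Kernel Equations

In this section, we write finite systems and continua in one form. Let $(\Omega_\pm,\nu_\pm)$ be probability spaces. For $x\in[0,1]$, consider real states $u(t,x)\in L^2(\nu_+)$ and $v(t,x)\in L^2(\nu_-)$ satisfying

$$
\begin{aligned}
A(x)u_t+u_x&=\Sigma(x)u+W(x)v, & u(t,0)&=Qv(t,0),\\
B(x)v_t-v_x&=\Theta(x)u+\Psi(x)v, & v(t,1)&=U(t).
\end{aligned}\tag{1}
$$

Here $A(x)$ and $B(x)$ multiply by the reciprocal speeds $a(x,y)$ and $b(x,y)$, so (1) is the usual model with each equation divided by its speed.

The $n+m$ system corresponds to the uniform measures on $\{i/n\}_{i=1}^n$ and $\{j/m\}_{j=1}^m$. Integral operators are then sums scaled by $1/n$ or $1/m$, as in [7]. By $n=\infty$ or $m=\infty$ we mean the Lebesgue measure on $[0,1]$. We identify a Hilbert–Schmidt (HS) operator with its integral kernel, a function of $(y,\eta)$ whose values we call *entries*.

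**Assumption 1.** For some $M\ge1$, we have $M^{-1}\le a,b\le M$ and $\|Q\|\le M$. For every $k\ge0$, the $k$-th $x$-derivatives of the parameters are bounded on $[0,1]$ by $M^{k+1}k!$. The bound is pointwise for $a,b$, in operator norm for $\Sigma,W,\Psi$, and in HS norm for $\Theta$.

Assumption 1 allows arbitrary dependence on the channel index. The next assumption is stronger.

**Assumption 2.** The $\nu_\pm$ are Borel probability measures on $\Omega_\pm=[0,1]$, and $\Sigma,W,\Theta,\Psi,Q$ are integral operators with respect to them. Their entries and $a,b$ are defined for all $x,y,\eta\in[0,1]$, with all derivatives of order $k$ bounded by $M^{k+1}k!$. Moreover, $M^{-1}\le a,b\le M$.

We use the transformation and control law

$$
\beta(t,x)=v(t,x)-\int_0^x\big[K(x,\xi)A(\xi)u(t,\xi)+L(x,\xi)B(\xi)v(t,\xi)\big]d\xi,\tag{2}
$$

$$
U(t)=\int_0^1\big[K(1,\xi)A(\xi)u(t,\xi)+L(1,\xi)B(\xi)v(t,\xi)\big]d\xi.\tag{3}
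$$

For any kernel $Z$ acting on $L^2(\nu_-)$, write

$$
\gamma Z(x)=Z(x,x)B(x)-B(x)Z(x,x),
$$

and put $\Phi=\Psi+\gamma L$. The kernel equations on $\mathcal T=\{0\le\xi\le x\le1\}$ are $r_1=r_2=r_3=r_4=0$, where

$$
\begin{aligned}
r_1&=(K_x+\Phi(x)K)A(\xi)-B(x)\big(K_\xi+K\Sigma(\xi)+L\Theta(\xi)\big),\\
r_2&=(L_x+\Phi(x)L)B(\xi)+B(x)\big(L_\xi-KW(\xi)-L\Psi(\xi)\big),\\
r_3&=B(x)K(x,x)+K(x,x)A(x)+\Theta(x),\\
r_4&=L(x,0)-K(x,0)Q.
\end{aligned}\tag{4}
$$

Indeed, for arbitrary $C^1$ kernels, one integration by parts gives

$$
B\beta_t-\beta_x-\Phi\beta=r_3u+Br_4v(t,0)+\int_0^x(r_1u+r_2v)\,d\xi.\tag{5}
$$

This identity involves only one instant of time. It holds for every $H^1$ pair $(u,v)$ with $u(0)=Qv(0)$, if $u_t,v_t$ are defined by (1).

For $m=1$ and $\Psi=0$, we have $\Phi=0$, and $KA$, $LB$ are the kernels studied in [9]. In general, (4) is quadratic and imposes no condition on $L(x,x)$. Solutions need not be unique, and our task is to select a good one.

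## 3. Polynomial Approach to Solving the Kernel Equations

In this section, we establish the existence of smooth kernels and show how to compute them. Throughout, $s>1$ is fixed, and $C$ denotes positive constants depending only on $M$ and $s$. In particular, $C$ never depends on $\nu_\pm$.

### 3.1. Convergence of a Single Polynomial Series

**Theorem 1.** *(i) Under Assumption 1, the kernel equations have an HS-valued solution $(K,L)$ on $\mathcal T$ that extends smoothly to $[0,1]^2$ and satisfies*

$$
\|\partial^\alpha(K,L)\|\le C^{|\alpha|+1}(|\alpha|!)^s\tag{6}
$$

*in HS norm, for all derivatives in $(x,\xi)$.*

*(ii) Under Assumption 2, the entries of this solution can be chosen as smooth functions on $[0,1]^4$ that satisfy (6) pointwise, for all derivatives in $(x,\xi,y,\eta)$.*

*(iii) In either case, for every $N$ there are polynomials of total degree at most $N$ in the respective variables whose $C^1$ distance from $(K,L)$ is at most $C\exp(-N^{1/s}/C)$.*

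*Proof.* Parts (i) and (ii) are proved in Appendix B. For (iii), substitute $(1+\cos\phi_i)/2$ for the $i$-th variable. The resulting periodic function satisfies a bound of the form (6), because Gevrey classes are closed under composition [13]. Integrating by parts $j$ times bounds its Fourier coefficient of index $k\ne0$ by $C^{j+1}(j!)^s|k|^{-j}$. Optimizing over $j$ gives $C\exp(-|k|^{1/s}/C)$. Up to normalization, these are the Chebyshev coefficients of $(K,L)$. Truncating the Chebyshev series and using $|T_k'|\le k^2$ proves the claim. ∎

### 3.2. Computation of an Approximate Solution

Let Assumption 2 hold and take $s=2$. We count exact real arithmetic operations and comparisons, together with evaluations of $\exp$ and of the parameters. The latter are continued analytically to a small neighborhood of $[0,1]$ in $x$.

The construction in Appendix B uses the following *elementary operations*:

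- sums, pointwise products, restrictions, and exchanges of variables;
- integration with respect to $\nu_\pm$;
- integration along a segment or a characteristic curve.

It also uses one differentiation. We discretize these operations as follows.

**Algorithm 1.**

*Data:* the parameters, a degree $N$, and the moments of $\nu_\pm$ up to order $N$.

*Result:* polynomials $K^{\rm a},L^{\rm a}$ in $(x,\xi,y,\eta)$.

1. Store every function as a tensor Chebyshev interpolant of degree $N$ on a fixed box containing its support.
2. Perform an elementary operation by evaluating its result at the interpolation nodes. Replace each integrand by its degree-$N$ Chebyshev interpolant in the integration variable, and integrate that polynomial exactly.
3. Locate the characteristics by $N$ bisection steps. They are level sets of sums or differences of primitives of $a$ and $b$.
4. With these operations, solve (B.1), (B.4), (B.10) and (B.11), in this order, by the successive approximations described in Appendix B. Use the numbers of iterations given in the proof of Theorem 2.

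The numbers of channels enter only through the moments. For the uniform measure on $\{i/n\}$, the moments $\mathsf m_j$ satisfy the telescoping identity

$$
\sum_{j=0}^k\binom{k+1}{j}n^{j-k}\,\mathsf m_j=(1+1/n)^{k+1}-n^{-k-1}.
$$

They are therefore obtained in $O(N^2)$ operations, whatever $n$ is. For $n=\infty$, we have $\mathsf m_j=1/(j+1)$.

### 3.3. Computational Complexity

**Theorem 2.** *There is an absolute constant $d$ with the following property. Let Assumption 2 hold, let $(K,L)$ be the solution constructed for Theorem 1 with $s=2$, and let $0<\varepsilon<1/2$. For a suitable $N\le C\log^3(1/\varepsilon)$, Algorithm 1 returns polynomials with*

$$
\|(K^{\rm a},L^{\rm a})-(K,L)\|_{C^1([0,1]^4)}\le\varepsilon
$$

*after at most $C\log^d(1/\varepsilon)$ operations. For $n+m$ systems, this count includes the moments and holds uniformly over $n,m\in\{1,2,\ldots,\infty\}$.*

*Proof.* By Step 6 of Appendix B, the construction is a chain of at most $C$ blocks. Each block is a formula or a fixed-point iteration, with at most $C$ elementary operations per sweep. For exact inputs, the iterates have uniformly bounded supports, satisfy (6) uniformly, and converge in the supremum norm at rate $C2^{-j}$.

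Consider one elementary operation. Its exact integrand and result satisfy (6). For integrals along characteristics, this uses the closure of Gevrey classes under composition and inversion [13]. As in Theorem 1(iii), the interpolation errors for these exact functions are at most $e_N=C\exp(-\sqrt N/C)$. So are the errors in the primitives of $a,b$ and in the location of the characteristics.

Chebyshev interpolation has norm $O(\log N)$ in each variable [14]. Hence, if the inputs carry an error $e\le1$, the result carries an error of at most

$$
C(\log N)^5(e+e_N).\tag{7}
$$

Suppose that $N$ is large, and that $e_N$ and the input errors of a block are at most $e^{-\ell}$, where $N^{1/3}\le\ell\le\sqrt N$. Perform $j=\lfloor\ell/(C\log\log N)\rfloor$ sweeps. If this $C$ is large enough, (7) keeps the computed iterates within $e^{-\ell/2}$ of the exact ones. Adding the iteration error $C2^{-j}$, the output error is at most $\exp(-\ell/(C\log\log N))$.

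We start with $\ell=\sqrt N/C$. After all blocks, the error is at most $\exp(-\sqrt N/(C\log\log N)^C)$, so the condition $\ell\ge N^{1/3}$ persists when $N\ge C$. The single differentiation, and the final passage to the $C^1$ norm, each cost a factor $CN^2$ by Markov's inequality. The final error is therefore below $\exp(-N^{1/3})$ for $N\ge C$.

There are at most $C\sqrt N$ elementary operations. Each involves at most $(N+1)^5$ points, at a cost polynomial in $N$ per point. Choosing $N=\lceil C+\log^3(1/\varepsilon)\rceil$ completes the proof. ∎

For $m=1$, the approach of [9] uses $O(nN^2)$ unknowns for the exact kernels, or $O(N^3)$ unknowns for their continuum approximation. Algorithm 1 returns $O(N^4)$ coefficients and approximates exact kernels for all $n$ and $m$.

## 4. On an Explicit Solution and the Failure of Analyticity

In this section, we show that $s=1$ is impossible in Theorem 1, even for constant parameters.

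**Proposition 1.** *Let $n=1$, $m=2$, $\Sigma=W=\Psi=0$, and, as matrices,*

$$
A=1,\qquad B=\operatorname{diag}(1,2),\qquad\Theta=-(2,3)^{\mathsf T},\qquad Q=(2,-2).
$$

*No $C^\infty$ solution of the kernel equations on $\mathcal T$ is real analytic. None can be approximated uniformly by polynomials of degree $N$ with error $O(q^N)$, for any $q<1$.*

*Proof.* Let $\mathbf 1=(1,1)^{\mathsf T}$, so that $Q\mathbf 1=0$, $QB\mathbf 1=-2$ and $Q\Theta=2$. For

$$
K=\frac{1-2\xi}{1-2x}\,\mathbf 1,\qquad L=\frac{\mathbf 1Q}{1-2x},\tag{8}
$$

we have $\Phi\mathbf 1=-2\cdot\mathbf 1/(1-2x)$. Substitution shows that all four residuals (4) vanish for $x<1/2$.

The formal power series solution at the origin is unique. To see this, let $(\tilde K,\tilde L)$ be the lowest homogeneous part of the difference of two such solutions. Then $\tilde K_x=B\tilde K_\xi$ and $\tilde K(x,x)=0$, so $\tilde K=0$. Next, $\tilde L_xB+B\tilde L_\xi=0$ and $\tilde L(x,0)=0$, so $\tilde L=0$.

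Every smooth solution therefore has the Taylor series of (8). If $L(x,x)$ were analytic on $[0,1]$, it would be unbounded near $x=1/2$. By Bernstein's theorem [14], geometric polynomial approximation on an interval implies analyticity there, which gives the last claim. ∎

Thus Theorem 1 cannot be obtained by summing the power series at the origin.

## 5. Application to Stabilization of Large-Scale Systems

We now convert kernel accuracy into a decay rate. Let $X=(u,v)$ with its $L^2$ norm, and let

$$
T=\int_0^1\big(\|A(x)\|+\|B(x)\|\big)dx\le2M.
$$

For ordered speeds, $T$ is the settling time obtained in [4].

**Proposition 2.** *Let Assumption 1 hold. Let $K,L\in C^1(\mathcal T)$ be bounded by $M_1$, and let the residuals (4) be bounded by $\varepsilon\in(0,1]$, all in operator norm. Then the closed loop (1), (3) is well posed and*

$$
\|X(t)\|\le C_1e^{C_1t}\varepsilon^{\,t/T-1}\|X(0)\|,\tag{9}
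$$

*where $C_1$ depends only on $M$ and $M_1$. If the residuals vanish, then $X(t)=0$ for $t\ge T$.*

*Proof.* Without the in-domain couplings, (1) is a well-posed boundary control system, as integration along characteristics shows. The couplings and the feedback are bounded, so the closed loop generates a strongly continuous semigroup [15, Cor. 5.5.1]. By density, it suffices to consider classical solutions.

Gronwall's inequality applied to (2) gives

$$
|v(x)|\le|\beta(x)|+C_1\int_0^x(|u|+|\beta|)\,d\xi.\tag{10}
$$

Hence the norms of $(u,v)$ and $(u,\beta)$ are equivalent. As in [16], we use a Lyapunov functional with a large parameter. Put $\kappa=(2/T)\log(1/\varepsilon)$ and

$$
p_+(x)=e^{-\kappa\int_0^x\|A\|},\qquad p_-(x)=(M^2+1)e^{\kappa\int_0^x\|B\|},
$$

$$
V=\int_0^1\big(p_+\langle Au,u\rangle+p_-\langle B\beta,\beta\rangle\big)dx.
$$

Let $\Delta$ denote the right-hand side of (5). Since $\beta(t,1)=0$ and $u(t,0)=Q\beta(t,0)$,

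$$
\dot V\le-\kappa V-|\beta(t,0)|^2+2\int_0^1\big(p_+\langle u,\Sigma u+Wv\rangle+p_-\langle\beta,\Phi\beta+\Delta\rangle\big)dx.
$$

The weight $p_+$ is nonincreasing, and $p_+\le1\le p_-$. By (10), the integral terms not containing $\Delta$ are thus at most $C_1V$, independently of $\kappa$.

Moreover, $\varepsilon^2p_-(x)\le(M^2+1)p_+(\xi)$ for all $x,\xi$. The term containing $\Delta$ is therefore at most $C_1V+|\beta(t,0)|^2$. It follows that $\dot V\le(C_1-\kappa)V$, which gives (9). If the residuals vanish, let $\varepsilon\to0$ and use continuity at $t=T$. ∎

**Corollary 1.** *Under Assumption 1, the kernels of Theorem 1 stabilize (1) in time $T$. Under Assumption 2, for any $n,m\in\{1,2,\ldots,\infty\}$ and any $\omega\ge1$, Algorithm 1 produces in at most $C\omega^d$ operations polynomial kernels for which*

$$
\|X(t)\|\le Ce^{-\omega(t-T)}\|X(0)\|.
$$

*Proof.* The first claim follows directly from Proposition 2. The polynomials of Theorem 2 are bounded by $C$ and have residuals of at most $C\varepsilon$. Take $\varepsilon=e^{-C\omega}$, with $C$ so large that these residuals are at most $e^{-T(\omega+C_1)}$, and apply (9). ∎

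This count concerns the design of the gains. Applying (3) still requires reading the states and producing the $m$ inputs.

## 6. Conclusions and Future Work

For systems satisfying Assumption 1, backstepping needs neither discontinuous kernels nor separation of the speeds. Under Assumption 2, exact kernels can be approximated at a polylogarithmic cost that is the same for small systems, large systems, and continua.

The results are theoretical. The constants produced by the proof can be very large in $M$, the operation count assumes exact arithmetic, and we report no numerical experiments. Proposition 2 applies to any candidate kernels, so it can also certify cheaper procedures, such as a nonlinear least-squares fit of (4). We leave the convergence of such procedures open.

## Appendix A. Transport Equations in Gevrey Classes

Consider functions $Y(\tau,z)$ with entries $Y(\tau,z;y,\eta)$, where $z\in\mathbb R$ and $\tau$ lies in a bounded interval. Define $\|Y(\tau)\|_*$ by taking the $H^1(\mathbb R)$ norm of each entry in $z$, followed by one of the norms below. Here $\nu$ stands for the appropriate measure $\nu_\pm$.

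| Case | Norm in $(y,\eta)$ | Derivatives $\partial$ |
|---|---|---|
| (N0) | $L^2(\nu\otimes\nu)$ | $\partial_z$ |
| (N1) | $\sup_y$ of the $L^2(\nu)$ norm in $\eta$ | $\partial_z,\partial_y$ |
| (N2) | $\sup_{y,\eta}$ | $\partial_z,\partial_y,\partial_\eta$ |

We use (N0) for Theorem 1(i) and (N2) for Theorem 1(ii). Case (N1) is needed only once. A function is called *Gevrey* if it satisfies (6) in the corresponding sense. For coefficients, the HS norm is replaced by the operator norm, or by the supremum norm if they act entrywise.

For $0<\rho\le1$ and $0\le\lambda\le1$, put $\pi_j=\rho^j/(j!)^s$ and

$$
|Y|_j=\max_{i+|\alpha|=j}\lambda^i\|\partial_\tau^i\partial^\alpha Y\|_*,\qquad [Y]_{\lambda,k}=\sum_{j\le k}\pi_j|Y|_j,\qquad [Y]=[Y]_{0,\infty}.
$$

Thus $[Y]$ involves no $\tau$-derivatives. Since $\binom ji\pi_j\le\pi_i\pi_{j-i}$, the following operations are bounded in cases (N0) and (N2), uniformly in $\lambda$ and $k$, when $\rho$ is small:

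- products, multiplication by Gevrey coefficients, and evaluation of one factor at $z=0$;
- the substitutions $(\tau,z)\mapsto(\sigma\tau,z)$ and $(\tau,z)\mapsto((1-\sigma)\tau,z+\sigma\tau)$, for $\sigma\in[0,1]$;
- the substitution $(\tau,z)\mapsto(\tau,\sigma z)$, followed by multiplication by a Gevrey coefficient of bounded support.

Indeed, $H^1(\mathbb R)$ is an algebra embedded in $L^\infty$. Each substitution turns $\lambda\partial_\tau$ and $\partial_z$ into combinations of these two derivatives, with nonnegative coefficients of sum at most one. Any expression $S(Y)$ of degree at most two built from these operations therefore satisfies

$$
\sup_\tau\,[S(Y)]_{\lambda,k}\le C\big(1+\sup_\tau\,[Y]_{\lambda,k}\big)^2.\tag{A.1}
$$

Let $c(\tau,z;y,\eta)$ be a real Gevrey coefficient acting entrywise. In the next two lemmas, the constants also depend on the bounds of the coefficients. The first lemma is the standard shrinking-radius estimate.

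**Lemma A.1.** *In each of the three cases, there is $\kappa_0$ such that, with $\rho(\tau)=\rho(0)e^{-\kappa_0\tau}$ and $\rho(0)$ small, the solution of $Y_\tau+cY_z=S$ satisfies*

$$
[Y](\tau)\le C\Big([Y](0)+\int_0^\tau[S]\,d\tau'\Big).
$$

*Proof.* Solve along characteristics, differentiate, and apply the scalar $H^1$ energy estimate to each entry. For $\lambda=0$ and some $R$ determined by $c$, this gives, in the sense of Dini derivatives,

$$
\frac{d}{d\tau}|Y|_j\le C|Y|_j+|S|_j+\sum_{i=1}^j\binom jiR^{i+1}(i!)^s|Y|_{j-i+1}.
$$

With $l=j-i+1$, we have $i!\,l!\le j!$ and $\binom ji i!\,l!/j!=l$. After multiplication by $\pi_j$, the $i$-th summand is thus at most $R^2(\rho R)^{i-1}l\pi_l|Y|_l$.

Sum over $j\le k$ with $\rho R\le1/2$. These terms total at most $2R^2\sum_{l\le k}l\pi_l|Y|_l$. For $\kappa_0=2R^2$, they are canceled by $\dot\pi_l=-\kappa_0l\pi_l$. Apply Gronwall's inequality and let $k\to\infty$. ∎

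Consequently, if $S$ is affine in $Y$ and bounded in $[\,\cdot\,]$, successive approximations converge factorially on the whole interval.

**Lemma A.2.** *Let $S$ satisfy (A.1), and let $Y^{(i+1)}_\tau+cY^{(i+1)}_z=S(Y^{(i)})$, where either $Y^{(0)}=0$ or all $Y^{(i)}$ coincide. If $[Y^{(i)}]\le R_0$ for all $i$ and $\tau$ at some fixed radius, then the $Y^{(i)}$ are uniformly Gevrey, including their $\tau$-derivatives.*

*Proof.* All $\tau$-derivatives exist by the equation. Using it to eliminate one of them gives

$$
[Y^{(i+1)}]_{\lambda,k}\le R_0+C\lambda[Y^{(i+1)}]_{\lambda,k}+\lambda[S(Y^{(i)})]_{\lambda,k-1}.
$$

Choose $\lambda>0$ with $2C\lambda(2R_0+2)^2\le1$. By (A.1) and induction on $k$, we obtain $[Y^{(i)}]_{\lambda,k}\le2R_0+1$ for all $i$, $k$ and $\tau$. ∎

## Appendix B. Proof of Theorem 1(i) and (ii)

Continue the parameters analytically slightly beyond $x\in[0,1]$, and apply a Gevrey cutoff. We may then assume that they are Gevrey for $x\in\mathbb R$, that the in-domain couplings have bounded support, and that $(2M)^{-1}\le a,b\le2M$. For $s=2$, all cutoffs below are built from $e^{-1/x}$.

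### Step 1. Elimination of the rightward channels

We solve

$$
\begin{aligned}
&(K^0_x+\Psi(x)K^0)A(\xi)-B(x)(K^0_\xi+K^0\Sigma(\xi))\\
&\qquad=B(x)\int_\xi^xK^0(x,r)W(r)K^0(r,\xi)\,dr\,A(\xi),
\end{aligned}\tag{B.1}
$$

with $BK^0(x,x)+K^0(x,x)A=-\Theta$.

In the coordinates $\tau=x-\xi$, $z=\xi$, this is an initial value problem for $Y_\tau+cY_z=S(Y)$. Bringing it to this form requires only division by $a(\xi,\eta)+b(x,y)\ge M^{-1}$. The integral becomes

$$
\tau\int_0^1Y((1-\sigma)\tau,z+\sigma\tau)\,W(z+\sigma\tau)\,Y(\sigma\tau,z)\,d\sigma.
$$

Because the radius decreases in $\tau$, we have $[S(Y)]\le C([Y]+[Y]*[Y])$, with convolution in $\tau$.

Put $I(Y)=\int_0^2e^{-\kappa\tau}[Y]\,d\tau$. By Lemma A.1, one successive approximation maps $Y$ to a function of norm at most $C\kappa^{-1}(1+I(Y)+I(Y)^2)$. On the unit ball, its Lipschitz constant is at most $C/\kappa$. For large $\kappa$, it is therefore a contraction of ratio $1/2$.

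A further application of Lemma A.1 gives boundedness and convergence uniformly in $\tau$. The same argument applies for $\tau\in[-2,0]$. By Lemma A.2, $K^0$ is Gevrey on $|x-\xi|\le2$.

Define $F(x,\xi)=K^0(x,\xi)W(\xi)$ and $G(x)=K^0(x,0)Q$. Cut them off outside $[0,1]^2$ and $[0,1]$, respectively, so that they are Gevrey with bounded support. For kernels $P$ acting on $L^2(\nu_-)$, set

$$
\begin{aligned}
\mathcal LP&=B(x)P_\xi+P_xB(\xi),\\
\mathcal MP&=B(x)P\Psi(\xi)-\Psi(x)PB(\xi)+B(x)\int_\xi^xF(x,r)P(r,\xi)\,dr\,B(\xi),\\
\mathcal R(P)&=B(x)P\,\gamma P(\xi)+\mathcal MP+B(x)F.
\end{aligned}
$$

Steps 2–4 construct a Gevrey solution of

$$
\mathcal LP=\mathcal R(P)\ \text{ on }\mathcal T,\qquad P(x,0)=G(x).\tag{B.2}
$$

For these steps, we apply Appendix A with $\tau=\xi$ and $z=x-\xi$. The integral in $\mathcal M$ then equals $z\int_0^1F(\tau+z,\tau+\sigma z)Y(\tau,\sigma z)\,d\sigma$, so (A.1) holds.

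We record a trace estimate. Let $\|Z\|_+$ be the norm of $Z(\cdot,\xi)$ in $L^2((\xi,\infty);\mathrm{HS})$. Let $g(\xi)=b(\xi,\eta)-b(\xi,y)$, so that $\gamma Z$ has entries $gZ(\xi,\xi)$. For each entry,

$$
\frac d{d\xi}\int_\xi^\infty b(x,y)Z^2dx=gZ(\xi,\xi)^2+2\int_\xi^\infty Z\,\mathcal LZ\,dx.\tag{B.3a}
$$

Multiply by $g$, integrate by parts in $\xi$, and integrate over the entries. Since $|g|+|g'|\le C$, we obtain for $\xi_0\le1$

$$
\int_0^{\xi_0}\|\gamma Z\|^2d\xi\le C\bar Z\Big(\bar Z+\int_0^{\xi_0}\|\mathcal LZ\|_+\,d\xi\Big),\qquad\bar Z=\max_{\xi\le\xi_0}\|Z\|_+.\tag{B.3b}
$$

### Step 2. A symmetric approximate solution

Write $Z^\sharp(x,\xi)=Z(\xi,x)^*$, and note that $\mathcal L(Z^\sharp)=(\mathcal LZ)^\sharp$.

For $0<\delta<1/4$, let $\chi$ be a nondecreasing Gevrey function equal to $0$ on $(-\infty,\delta]$ and to $1$ on $[2\delta,\infty)$. Fix a Gevrey function $0\le\zeta\le1$ equal to $1$ on $(-\infty,3/2]$ and to $0$ on $[2,\infty)$. We seek $h$, vanishing for $\xi\le0$, such that

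$$
\mathcal Lh=f:=\chi(x-\xi)\zeta(x)\big[\chi'(\xi)B(x)G(x)+\chi(\xi)\mathcal R(H)\big],\qquad H=h+h^\sharp.\tag{B.4}
$$

The source $f$ is supported in $\{\delta\le\xi\le x-\delta,\ x\le2\}$.

Let $\varphi(x,y)=\int_0^xb(r,y)\,dr$. The characteristics of an entry are the curves $\varphi(x,y)-\varphi(\xi,\eta)=\theta$. Denote by $\tilde f(\theta,\xi)$ the value of $f/b(x,y)$ on such a curve. Then

$$
h(x,\xi)=\int_0^\xi\tilde f\big(\varphi(x,y)-\varphi(\xi,\eta),\xi'\big)\,d\xi'.\tag{B.5}
$$

Both coordinates decrease along a backward characteristic. Thus $h(x,\cdot)$ depends only on the values of $f$ with $\xi'\le x-\delta$.

Start from $h_0=f_0=0$. Define $h_{k+1}$ and $f_{k+1}$ by (B.4), with $h^\sharp$ frozen at $h_k^\sharp$ and $\gamma H$ frozen at $\gamma(h_k+h_k^\sharp)$. This is a linear problem.

If $f_k=f_{k-1}$ for $\xi\le\xi_0$, then the frozen terms of two successive problems agree for $\xi\le\xi_0+\delta$. Hence $f_{k+1}=f_k$ there. The sequence becomes stationary once $k\ge2/\delta$, and its limit solves (B.4).

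By (B.5), the functions $h_k(\cdot,\xi)$ and $h_k^\sharp(\cdot,\xi)$ have uniformly bounded supports for $\xi\in[0,2]$. Applying Lemmas A.1 and A.2 to the finitely many linear problems shows that $H$ is Gevrey on $\mathbb R\times[0,1]$, with constants depending only on $M$, $s$ and $\delta$.

### Step 3. Estimates independent of $\delta$

Until $\delta$ is fixed in Step 4, the constants $C$ do not depend on it. All norms here are based on the HS norm, and $\xi\in[0,1]$.

*Energy.* On $x\ge\xi$, we have $\mathcal LH=f$. The operator $H(\xi,\xi)$ is symmetric, whereas $g$ is antisymmetric in $(y,\eta)$. The boundary term in (B.3a) therefore integrates to zero over the entries.

Moreover, $\gamma H$ is skew-symmetric, so

$$
\langle B(x)H\,\gamma H,H\rangle_{\rm HS}=\operatorname{tr}\big(H^*B(x)H\,\gamma H\big)=0.
$$

Hence $E=\int_\xi^\infty\langle B(x)H,H\rangle\,dx$ satisfies $E'\le CE+C(1+\chi'(\xi))\sqrt E$, with $E(0)=0$. Since $\int\chi'=1$, we obtain $\|H\|_+\le C$.

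It follows that $\|f\|_+\le C(1+\chi'+\|\gamma H\|)$. Then (B.3b) gives $\int\|\gamma H\|^2\le C+C\int\|\gamma H\|$, and so

$$
\int_0^1\|\gamma H\|^2d\xi\le C.\tag{B.6}
$$

*Nonconcentration.* We use three standard properties of $H^{1/4}(\mathbb R)$ [17]:

- it embeds in $L^4$;
- multiplication by the indicator of a half-line is bounded on it;
- bounded Lipschitz multipliers and bi-Lipschitz changes of variable are bounded on it, by interpolation between $L^2$ and $H^1$.

As $\chi(x-\xi)$ is an average of indicators of half-lines, multiplication by it is bounded uniformly in $\delta$. The integral term in $\mathcal M$ maps $L^2$ into $H^1$. With $H_+=1_{x>\xi}H$, we thus have

$$
\|f(\cdot,\xi)\|_{H^{1/4}}\le C(1+\chi'(\xi))+C(1+\|\gamma H\|)\,\|H_+(\cdot,\xi)\|_{H^{1/4}}.
$$

For $x\ge\xi$, the upper limit in formula (B.5) for $h(\xi,x)$ can be replaced by $\xi$, because the rest of that characteristic misses the support of $f$. Applying (B.5) entrywise to both $h$ and $h^\sharp$ gives

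$$
\|H_+(\cdot,\xi)\|_{H^{1/4}}\le C\int_0^\xi\|f(\cdot,\xi')\|_{H^{1/4}}\,d\xi'.
$$

Gronwall's inequality and (B.6) now yield $\int_0^1\|f\|_{H^{1/4}}\,d\xi\le C$.

Put $\mu(\theta;y,\eta)=\int_0^1|\tilde f(\theta,\xi';y,\eta)|\,d\xi'$. By Minkowski's inequality, the $L^2$ and $L^4$ norms of $\mu$ in $\theta$ are bounded by $C$ in $L^2(\nu_-\otimes\nu_-)$. For all $x\in\mathbb R$, formula (B.5) gives

$$
|H(x,\xi;y,\eta)|\le\mu(\theta;y,\eta)+\mu(-\theta;\eta,y),\qquad\theta=\varphi(x,y)-\varphi(\xi,\eta).
$$

By Hölder's inequality, for every interval $I\subseteq\mathbb R$,

$$
\|H(\cdot,\xi)\|_{L^2(I)}\le C\min\{1,|I|^{1/4}\}.\tag{B.7}
$$

*Defect.* Define

$$
\hat H=H+(1-\chi(\xi))G(x),\qquad D=\mathcal L\hat H-\mathcal R(\hat H),\qquad\varpi=\chi(x-\xi+2\delta)\,\zeta(x+\tfrac12).
$$

Then $\hat H(\cdot,0)=G$, and $\varpi=1$ on $\mathcal T$. On the support of $\varpi$, we have $f^\sharp=0$ and $\zeta(x)=1$. Therefore, on that set,

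$$
\begin{aligned}
D={}&(\chi(x-\xi)-1)\chi'(\xi)B(x)G(x)+(1-\chi(\xi))G'(x)B(\xi)\\
&+\chi(x-\xi)\chi(\xi)\mathcal R(H)-\mathcal R(\hat H).
\end{aligned}\tag{B.8}
$$

For $\xi\ge2\delta$, this equals $(\chi(x-\xi)-1)\mathcal R(H)$, and $\varpi D$ is supported in $-\delta\le x-\xi\le2\delta$. By (B.7), its $L^2$ norm is at most $C\delta^{1/4}(1+\|\gamma H\|)$.

For $\xi\le2\delta$, the norm is at most $C(\delta^{1/2}\chi'(\xi)+1+\|\gamma H\|)$. Using (B.6), we conclude that

$$
\int_0^1\|\varpi D\|_{L^2(\mathbb R)}\,d\xi\le C\delta^{1/4}.\tag{B.9}
$$

### Step 4. The exact solution

Consider on $\mathbb R\times[0,1]$ the Cauchy problem

$$
\mathcal LP=\mathcal R(P)+(1-\varpi)D,\qquad P(\cdot,0)=G.\tag{B.10}
$$

The added forcing vanishes on $\mathcal T$, so a solution of (B.10) solves (B.2).

The right-hand side is locally Lipschitz on $H^1(\mathbb R;\mathrm{HS})$, which gives a unique local solution. It satisfies

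$$
\|P(\cdot,\xi)\|_{H^1}\le C_\delta+C\int_0^\xi(1+\|\gamma P\|)\|P\|_{H^1}\,d\xi',
$$

where $C_\delta$ may depend on $\delta$. The solution therefore continues as long as $\int\|\gamma P\|\,d\xi$ stays bounded.

The difference $Z=P-\hat H$ vanishes at $\xi=0$ and solves

$$
\mathcal LZ=B(x)Z\,\gamma\hat H+B(x)(\hat H+Z)\,\gamma Z+\mathcal MZ-\varpi D.
$$

Let $J(\xi)=\int_0^\xi\|\mathcal LZ\|_{L^2(\mathbb R)}\,d\xi'$. Integration along characteristics and (B.3b) give

$$
\|Z(\cdot,\xi)\|_{L^2(\mathbb R)}+\Big(\int_0^\xi\|\gamma Z\|^2d\xi'\Big)^{1/2}\le CJ(\xi).
$$

As long as $J\le1$, the estimates (B.6), (B.7), (B.9) and the Cauchy–Schwarz inequality imply

$$
J(\xi+\ell)-J(\xi)\le C\sqrt\ell\,J(\xi+\ell)+C\delta^{1/4}.
$$

Choose $\ell$ with $C\sqrt\ell\le1/2$. Iterating at most $\lceil1/\ell\rceil$ times gives $J\le C\delta^{1/4}$.

We now fix $\delta=\delta(M,s)$ so that this bound is below $1/2$. By continuity, $J$ never reaches $1$. Thus $P$ exists for $\xi\in[0,1]$, and $\int_0^1\|\gamma P\|^2d\xi\le C$.

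For regularity, regard $\gamma P(\xi)$ as a known coefficient. It does not depend on $z$, so (B.10) becomes a linear equation in case (N0), with an integrable coefficient bound. Lemma A.1 gives $[P]\le C$, and Lemma A.2 shows that $P$ is Gevrey.

Under Assumption 2, the same linear argument works in case (N1), because right multiplication by $\gamma P$ does not act on $y$. It extends $P$ to all $y\in[0,1]$, with $[P]_{\rm(N1)}\le C$.

Next, freeze the other factor of the quadratic term. In the product $P\,\gamma Y$, the derivatives $\partial_z,\partial_y$ fall only on $P$, and $\partial_\eta$ falls only on $\gamma Y$. Hence

$$
[P\,\gamma Y]_{\rm(N2)}\le C\,[P]_{\rm(N1)}\,[Y]_{\rm(N2)}.
$$

By Lemma A.1, the resulting linear equation for $Y$ has a solution bounded in case (N2). It coincides with $P$ by uniqueness for the same equation in case (N1). Lemma A.2 now shows that $P$ is Gevrey in all four variables.

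### Step 5. Recovery of $(K,L)$

On $[0,1]^2$, define

$$
\begin{aligned}
L(x,\xi)&=P(x,\xi)-\int_\xi^xP(x,r)B(r)L(r,\xi)\,dr,\\
K(x,\xi)&=K^0(x,\xi)-\int_\xi^xL(x,r)B(r)K^0(r,\xi)\,dr.
\end{aligned}\tag{B.11}
$$

In the coordinates $\tau=\xi$, $z=x-\xi$, let $e(\tau,z)$ be the sum $[L]_{1,\infty}$ formed with pointwise values in place of $H^1$ norms. The corresponding sum for the first integral is at most $C(|z|+\rho)\int_0^1e(\tau,\sigma z)\,d\sigma$.

With respect to the norm $\sup\big(\exp(-\kappa|z|)\,e(\tau,z)\big)$, this integral operator has norm at most $C(\kappa^{-1}+\rho)$. For large $\kappa$ and small $\rho$, it is a contraction of ratio $1/2$. Hence $L$, and then $K$, satisfy (6).

It remains to verify the kernel equations. Take an $H^1$ pair $(u,v)$ with $u(0)=Qv(0)$, and put $w=v-\int_0^xK^0Au\,d\xi$. Identity (5) for the kernels $(K^0,0)$, together with (B.1), gives

$$
Bw_t-w_x-\Psi w+BGw(0)+B\int_0^xFw\,d\xi=0.\tag{B.12}
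$$

By (B.11), the function $\beta$ in (2) satisfies $w=\beta+\int_0^xPB\beta\,d\xi$, and $\Phi=\Psi+\gamma P$.

Put $\tilde\beta_t=B^{-1}(\beta_x+\Phi\beta)$ and $\tilde w_t=\tilde\beta_t+\int_0^xPB\tilde\beta_t\,d\xi$. After integration by parts, the left-hand side of (B.12), with $\tilde w_t$ in place of $w_t$, equals

$$
B(x)\big(G(x)-P(x,0)\big)\beta(0)+\int_0^x\big(\mathcal R(P)-\mathcal LP\big)\beta\,d\xi.
$$

This vanishes by (B.2). Thus $\tilde w_t=w_t$, and invertibility of the Volterra transformation gives $\tilde\beta_t=\beta_t$.

The right-hand side of (5) therefore vanishes for every such pair $(u,v)$. Pairs supported in $(0,x)$ give $r_1=r_2=0$. Arbitrary values of $u(x)$ and $v(0)$ then give $r_3=r_4=0$. This proves Theorem 1(i) and (ii). ∎

### Step 6. The iterations used in Algorithm 1

The construction consists of:

- two contractions for (B.1), one for each sign of $\tau$;
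- at most $\lceil2/\delta\rceil+1$ linear problems for (B.4);
- the Cauchy problem (B.10);
- one contraction and one integration for (B.11).

Since $[P]\le C$, Lemma A.1 makes successive approximation for (B.10) a contraction of ratio $1/2$ on $\xi$-intervals of length $1/C$. We treat each such interval as a separate block.

All iterations start from zero and converge uniformly at rate $C2^{-j}$. Their iterates are uniformly Gevrey, by Lemma A.2 and Step 5.

Their supports are uniformly bounded. In Step 1, an iterate vanishes unless the interval between $\xi$ and $x$ meets the support of $\Theta$. In Steps 2 and 4, the claim follows from finite propagation speed and the bounded supports of $f$, $F$, $G$ and $D$.

Finally, $\mathcal LH=f+f^\sharp$, so forming $D$ requires only the single differentiation $G'$.
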